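# How Powerful Is Universal Approximation with Recursion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts asked whether a universal function approximator becomes Turing complete when it is run recursively. We answer this question for neural networks with an arbitrary continuous activation. If one real constant is allowed, the answer is yes, with no smoothness assumption: universal approximation and Turing completeness are equivalent. When the network reads its own output tokens, one constant serves for all machines and the simulation proceeds step by step. With rational weights the answer is no. For a generic sigmoid, every rational network is a finite automaton, despite exact arithmetic and unlimited time. Among distortions of tanh, we locate the exact modulus of continuity at which this collapse becomes possible.

## I. Introduction

Roberts [1] argues that decoder-only transformers are Turing complete by making them simulate a recurrent neural network (RNN). The computational power then comes from the theorem of Siegelmann and Sontag [2], which concerns one piecewise linear activation. Roberts also considers a more general explanation: the model is a universal approximator and it can recurse, so it ought to compute the partial recursive functions. He leaves the relation between the two properties open [1, Sec. II-B]. Kilian and Siegelmann had similarly suggested that Turing universality is a common property of recurrent models [4].

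The difficulty is that approximation controls a function only down to a fixed error. A bounded state can hold unboundedly much information only below that error, where a continuous activation may be nowhere differentiable, or locally constant almost everywhere. Our contributions are the following.

1. For every continuous activation, universal approximation is equivalent to Turing completeness with real weights.
2. With token feedback, every universal approximator simulates every counter machine with quadratic slowdown. The only irrational weight is a constant independent of the machine.
3. With token feedback, a weak first-order condition removes that constant. The resulting exponential slowdown for Turing machines is optimal under this condition.
4. With rational weights, the generic sigmoid gives only finite automata.
5. With token feedback and rational weights, every bi-Lipschitz distortion of tanh is Turing complete. Every weaker modulus of continuity admits a distortion that gives only finite automata.

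## II. Background

### A. Disambiguating Recursion

A classical RNN passes only its state vector to the next step. We call this an *open loop*. An autoregressive model also selects a token and reads it back. Our equivalence holds already for open loops. The step-by-step simulations use token feedback. The negative results hold with or without it.

### B. Related Theoretical Work

Networks with the saturated linear activation are Turing complete with rational weights [2]. With real weights they recognize arbitrary languages by reading a table stored in one weight [3]. Universality was extended to the standard sigmoid and related smooth functions by Kilian and Siegelmann [4], and to a family of saturating activations by Koiran [5]; see the survey [6]. Recent results for softmax transformers [7], [8] likewise concern specific nonlinearities. To our knowledge, earlier work neither covers all continuous activations nor gives a continuous universal approximator that fails to be Turing complete.

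Several of our ingredients have precedents.

- Storing counters as offsets between clocks is the idea of the alarm clock machines in [4]. There, smoothness makes the clocks accurate. We show that clocks of unknown duration suffice if they are repeatable.
- The table in Theorem A follows [3].
- Theorem IV.2 uses the itinerary argument of interval dynamics [9] and the usual proof of the computable intermediate value theorem [10].
- Noise in the state reduces RNNs to finite automata [11], [12]. Our states have no noise. We use trapping regions, which are familiar for generic continuous maps [13], and produce them by perturbing only the scalar activation.

### C. Required Results

A *$\sigma$-map of depth* $d\ge1$ is a composition $A_d\circ\sigma\circ A_{d-1}\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. It is *rational* if all its coefficients are. Maps of a given depth are closed under placement side by side and under affine pre- and post-composition. Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous.

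**Fact 1.** Let $\sigma$ be non-affine, let $F$ be a continuous vector-valued function on a compact subset of $\mathbb R^a$, and let $\varepsilon>0$. For every sufficiently large $d$, some rational $\sigma$-map of depth $d$ is uniformly within $\varepsilon$ of $F$. Every $d\ge1$ works if $\sigma$ is not a polynomial or if $F$ is affine.

For non-polynomial $\sigma$ and $d=1$, this is the theorem of Leshno et al. [14]. For a polynomial of degree at least two, its translates span a space containing $x$ and $x^2$. One layer then computes identities and products, and the Weierstrass theorem applies. Approximate identity layers increase the depth, and continuity lets us make the coefficients rational.

A *counter machine* has a finite control, a one-way input tape, and finitely many counters in $\mathbb N$, initially zero. A move depends on the state, the scanned symbol, and which counters are zero. It changes each counter by at most one, and may advance the head, print a symbol, or stop.

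**Fact 2** [15], [16]. Every Turing machine is simulated by a counter machine. A computation of $T$ steps, with $T$ at least the input length, takes $2^{O(T)}$ moves.

## III. Definitions & Approach

### A. Recurrent Networks

A *network* consists of a $\sigma$-map $\Phi$, a finite set of tokens, an initial token $o_0$, and an embedding vector $e(x,o)$ for each tape symbol $x$ and token $o$. Its *weights* are the coefficients of $\Phi$ and the entries of $e$.

The tape holds $\triangleright\, w\,\triangleleft$ followed by blanks. The head starts on $\triangleright$, and $z_0=0$. If $x_t$ is the symbol scanned at step $t$, then

$$(z_t,s_t)=\Phi\big(z_{t-1},\,e(x_t,o_{t-1})\big).$$

The vector $s_t$ assigns a score to each token. The decoder may choose as $o_t$ any token whose score is within $1$ of the maximum. Each token carries fixed instructions: whether to advance the head, which symbol to print, if any, and whether to stop.

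The network *computes* a partial function $f$ if both of the following hold.

- The states $z_t$, over all inputs and runs, form a bounded set.
- Every run on $w$ stops with output $f(w)$ if that is defined, and never stops otherwise.

A network is an *open loop* if $e(x,o)$ does not depend on $o$ and every token advances the head. An open loop of depth one is an Elman RNN, written in terms of its output layer. A network is *finite-state* if a deterministic one-way finite transducer produces one of its runs on every input. If such a network computes $f$, then the domain of $f$ is regular.

### B. Main Results

**Theorem A (Equivalence).** *For continuous $\sigma$, the following are equivalent.*

1. *$\sigma$ is not affine.*
2. *The $\sigma$-maps approximate all continuous functions on compact sets.*
3. *Open loops compute all partial recursive functions $\mathbb N\to\mathbb N$, in unary notation.*

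*In (3), all weights except one real number can be rational. That number can be computable if $\sigma$ is computable.*

The real number in Theorem A encodes a table for the function. In the next theorem the network performs the computation itself.

**Theorem B (Simulation).** *For every continuous non-affine $\sigma$ there is a number $\theta_\sigma$ such that every counter machine is simulated by a network with weights in $\mathbb Q\cup\{\theta_\sigma\}$. The first $T$ moves take $O(T^2)$ steps. If $\sigma$ is computable, so is $\theta_\sigma$.*

In both theorems, depth one suffices unless $\sigma$ is a polynomial.

Say that $\sigma$ satisfies the *slope condition* if there are $u,v\in\mathbb Q$ and $c,C,r_0>0$ such that

$$cz\le H(z):=\sigma(v+z)-\sigma(v)-\sigma(u+z)+\sigma(u)\le Cz\qquad(0\le z\le r_0).$$

This holds if $\sigma$ has different derivatives at two rational points. In particular, it holds for every non-affine $C^1$ function.

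**Theorem C (Rational weights).**

1. *Under the slope condition, the simulation in Theorem B needs only rational weights and depth one.*
2. *There is a bounded nondecreasing $\sigma$ satisfying the slope condition for which every rational network that stops exactly on $\{w\#w: w\in\{0,1\}^*\}$ needs $2^{\Omega(|w|)}$ steps in the worst case.*

A *sigmoid* is a continuous nondecreasing function with limits $-1$ and $1$. The sigmoids form a complete metric space under the uniform norm, and each is a universal approximator by Fact 1. A *modulus* is a continuous increasing concave function $\omega$ with $\omega(0)=0$. An *$\omega$-distortion of* tanh is a function $\psi\circ\tanh$, where $\psi$ is an increasing homeomorphism of $[-1,1]$ and both $\psi$ and $\psi^{-1}$ have modulus of continuity $O(\omega)$.

**Theorem D (Collapse).**

1. *Fix a countable set $\mathcal W\subset\mathbb R$. There is a dense $G_\delta$ set of sigmoids for which every network with weights in $\mathcal W$ is finite-state. For the same sigmoids, in every architecture, an open set of weights of full measure gives finite-state networks.*
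2. *If $\omega(r)/r$ is unbounded as $r\to0$, there is an $\omega$-distortion of* tanh *for which every rational network is finite-state.*

**Corollary E (Threshold).** *Rational networks are Turing complete for every $\omega$-distortion of* tanh *if and only if $\omega(r)=O(r)$.*

### C. Proof Approach

The simulations use a finite controller attached to analog registers. A *register* is a scalar $\sigma$-map $R(z,a)$, a finite set of command vectors $a$, and two rationals $\alpha<\beta$. A *reading* of the value $z$ is $0$ if $z\le\alpha$, is $1$ if $z\ge\beta$, and is arbitrary in between.

A *controller* is a finite automaton with access to the tape and to finitely many registers, initially zero. At step $t$, its state $p_{t-1}$ selects a command $a$ for each register, whose value $z$ becomes $R(z,a)$. The new state $p_t$ depends on $p_{t-1}$, the scanned symbol, and readings of the old values. It determines whether to advance, print, or stop.

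A *timer* is a register with some finite-state logic. It is started at a step $s$, charged during steps $s+1,\dots,s+\ell$, and then released in mode $+$ or $-$. We require integers $K\ge2$, $\ell_*\ge12$ and functions $\tau_\pm$ with the following properties for all $\ell\ge\ell_*$.

- **Repeatability.** The timer rings at step $s+\ell+\tau_\pm(\ell)$ or one step later, whatever happened before step $s$. It then idles.
- **Rough duration.** $2\ell\le\tau_+(\ell)\le K\ell$ and $\ell/K\le\tau_-(\ell)\le\ell/3$.
- **Boundedness.** The register stays in a bounded set independent of $\ell$.

Nothing else about $\tau_\pm$ is assumed. We show that identical copies of any timer simulate a counter machine, and that every non-affine activation supplies a timer.

## IV. Machine Simulation by an Arbitrary Activation

We give the main arguments first and prove the supporting theorems below them.

### A. Proof of Theorems B and C(1)

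Take the timer of Theorem IV.3 for Theorem B, and that of Theorem IV.4 for Theorem C(1). By Theorem IV.1, it suffices to describe a controller.

Suppose the machine has $k$ counters. Write $c_r^i$ for the value of counter $i$ after $r$ moves, and put $c_r^0=0$. The controller runs lanes $0,\dots,k$. Each lane has two timers, used in alternate rounds. Lane $i$ begins round $r$ at step $S_r^i$, with $S_0^i=1$. We maintain

$$S_r^i-S_r^0=c_r^i. \tag{1}$$

All lanes share a length $\ell_r$. Define

$$E_r^i=S_r^i+\ell_r,\qquad M_r=\max(K\ell_*,c_r^1,\dots,c_r^k).$$

The initial length is $\ell_0=K\ell_*$, which the controller counts directly. Round $r$ proceeds as follows.

1. At step $S_r^0$, the controller notes which lanes begin round $r$ at that same step. By (1), these correspond to the zero counters. It performs the next move of the machine, including its tape actions, and obtains increments $\delta^i\in\{-1,0,1\}$. Put $\delta^0=0$.
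2. Lane $i$ starts its free timer at step $S_r^i+2+\delta^i$. It charges that timer through step $S_{r+1}^i:=E_r^i+2+\delta^i$. Every lane thus charges for exactly $\ell_r$ steps, and (1) is preserved.
3. The timer is then released, in mode $-$ if $\ell_r\ge M_r$ and in mode $+$ otherwise.
4. If lane $0$'s timer rings at step $S_{r+1}^0+\tau$, set $\ell_{r+1}=\tau+1$.

**The controller can recognize the required steps.** The mode is known at step $E_r^0$. Indeed, $\ell_r\ge c_r^i$ exactly when lane $i$ has begun round $r$ by then, and testing $\ell_r\ge K\ell_*$ needs only a bounded count.

All the timers in item 3 have the same charge and mode. By repeatability, lane $i$'s timer rings $\ell_{r+1}-2$, $\ell_{r+1}-1$, or $\ell_{r+1}$ steps after $S_{r+1}^i$. Hence $E_{r+1}^i$ is the first step $t$ by which the timers of lanes $i$ and $0$ have both rung and for which

$$t-S_{r+1}^i\equiv\ell_{r+1}\pmod 3.$$

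The controller learns the residue of $\ell_{r+1}$ from lane $0$. Each timer has therefore rung before it is needed again, two rounds after it was started.

**The lengths stay in range.** We claim that

$$\ell_r\ge\ell_*\qquad\text{and}\qquad \frac{M_r}{2K}\le\ell_r\le4KM_r. \tag{2}$$

This holds for $r=0$. If $\ell_r\ge M_r$, then $\ell_r/K\le\ell_{r+1}\le\ell_r/3+2\le\ell_r/2$. If $\ell_r<M_r$, then $2\ell_r\le\ell_{r+1}\le K\ell_r+2\le2K\ell_r$. In both cases, the induction hypothesis gives

$$\ell_*\le M_r/K\le\ell_{r+1}\le2KM_r.$$

Since $M_r/2\le M_{r+1}\le2M_r$, claim (2) follows for $r+1$.

**The controller is finite.** The quantity $M_r$ changes by at most one per round and is at least $12K$. By (2), each of rounds $r,\dots,r+4K-1$ lasts at least $M_r/(4K)$ steps in lane $0$. Therefore

$$S_{r+4K}^0\ge S_r^0+M_r\ge S_r^i,$$

so no lane is more than $4K$ rounds behind lane $0$. The controller stores the machine's state and the increments, modes, and length residues of the last $4K+2$ rounds. For each lane it stores the round offset, the timer logic, the elapsed time modulo $3$, and bounded step counts. This is a finite amount of information.

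Finally, round $r$ lasts $\ell_r+2=O(r+1)$ steps in lane $0$. Thus $T$ moves take $O(T^2)$ steps. ∎

### B. Proof of Theorem A

Fact 1 gives (1)⇒(2). The converse holds because an affine activation yields only affine maps.

**(1)⇒(3).** Let $f$ be partial recursive, and enumerate its graph as $(n_1,m_1),(n_2,m_2),\dots$. We define a sequence with two tracks, indexed by $a\ge0$.

The first track has a tick exactly when $a$ is a power of two. The second has one block for each pair $(n_j,m_j)$, consisting of

- a mark $P$ at position $n_j+1+2^{k_j}$,
- a mark $Q$ at position $n_j+1+2^{k_j+1}$, and
- immediately after $Q$, $m_j$ ones followed by a stop mark.

All other positions are blank. Choose $k_j$ large enough that block $j$ follows block $j-1$, and larger than the time taken to enumerate the $j$th pair. The sequence is then computable.

Theorem IV.2 gives a register that plays this sequence, using one real number $\theta$. Take two copies. The symbol $\triangleright$ starts the first, which then runs. The second idles until $\triangleleft$ starts it, and then runs. These commands depend only on the tape symbol. On input $1^n$, the second copy is $n+1$ steps behind the first.

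A finite automaton watches the second track of the first copy and the ticks of the second copy. If ticks coincide with both marks of a block, it prints that block's ones and stops. This happens for block $j$ exactly when

$$n_j-n+2^{k_j}=2^a,\qquad n_j-n+2^{k_j+1}=2^b$$

for some $a,b\ge0$. Subtracting gives $2^b-2^a=2^{k_j}$, which forces $a=k_j$ and hence $n=n_j$. Conversely, $n=n_j$ gives both coincidences. So the automaton computes $f$.

To implement it, number its states from $0$ and store the state in one coordinate, with error at most $1/4$. The possible triples of state and register values lie in finitely many disjoint compact boxes. On each box, prescribe the next state, score $3$ for the intended token, and score $0$ for the others. By Fact 1, approximate this continuous function within $1/4$ by a rational $\sigma$-map, choosing a common depth for it and the registers. Induction on the step shows that the resulting open loop follows the automaton and has bounded states.

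**(3)⇒(1).** Suppose $\sigma$ is affine and an open loop stops exactly on the perfect squares. Its state update is $z\mapsto Az+b_x$, with $A$ independent of the symbol $x$. No run stops before scanning $\triangleleft$, since it would then stop on all longer inputs too.

Let $y_n$ be the state after $\triangleright1^n$. These states are bounded, and

$$A^t(y_n-y_{n'})=y_{n+t}-y_{n'+t}.$$

The powers of $A$ are therefore uniformly bounded on the span of the differences $y_n-y_{n'}$. Choose $n\ne n'$ with $y_n$ and $y_{n'}$ sufficiently close. For every $k$, the scores on inputs $1^{n+k}$ and $1^{n'+k}$ then differ by less than $1/2$ at corresponding steps from $\triangleleft$ onward.

Choose $k$ so that $n+k$ is a square and $n'+k$ is not. On the first input, a stopping token eventually has maximal score. That token is also permitted on the second input, a contradiction. ∎

### C. Theorems

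**Theorem IV.1 (Implementing a controller).** *Let $\sigma$ be non-affine. Suppose a controller's registers have a common depth and remain bounded. Then there is a network of that depth all of whose runs are runs of the controller. Its weights are rational, apart from those occurring in the registers and commands.*

Let a token be a triple $(p,x,r)$ of a controller state, a tape symbol, and a vector of readings. Such a triple determines the next state and its tape actions. After adding a dummy state if necessary, some triple $o_0$ determines the initial state.

The embedding $e(x_t,o_{t-1})$ contains the commands selected by $p_{t-1}$ and a one-hot code of $(p_{t-1},x_t)$. Place the registers side by side. Let $\lambda_j$ be the affine function taking the values $-3$ and $3$ at register $j$'s thresholds $\alpha$ and $\beta$. Consider the scores

$$3\cdot\mathbf 1[(p,x)=(p_{t-1},x_t)]+\sum_j r_j\lambda_j(z_{t-1}^j).$$

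Correcting a wrong pair $(p,x)$, or a forbidden reading, raises the score by at least $3$. Each score is affine in the state and the embedding. Fact 1 approximates it within $1/2$ at the required depth, so no incorrect token is within $1$ of the maximum. The register updates are exact. ∎

**Theorem IV.2 (Replaying a sequence).** *Let $\sigma$ be non-affine and let $a_0,a_1,\dots\in\{0,\dots,s-1\}$. Put $I_a=[3a+1,3a+2]$. There is a rational register with three commands such that, from any previous value:*

- *idle produces $0$;*
- *start followed by $t$ run commands produces a value in $I_{a_t}$.*

*The commands are rational except for one entry $\theta$, which can be computable if $\sigma$ and the sequence are. Any sufficiently large depth works, and depth one works for non-polynomial $\sigma$.*

Choose a continuous $F$ with $F(3a+1)=-1$ and $F(3a+2)=3s+1$ for each $a$. By Fact 1, take rational $\sigma$-maps $P,Q$ of the same depth such that $P(z,b)$ is within $1/2$ of $bF(z)$ on $[0,3s]\times[0,1]$, and $Q(\xi)$ is within $1/2$ of $(3s+1)\xi$ on $[0,1]$. Set

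$$R(z;b,\xi)=P(z,b)-P(z,0)+Q(\xi)-Q(0).$$

The commands are idle $=(0,0)$, start $=(0,\theta)$, and run $=(1,0)$. They produce, respectively,

$$0,\qquad g(\theta):=Q(\theta)-Q(0),\qquad f(z):=P(z,1)-P(z,0).$$

We have $g(0)=0$ and $g(1)\ge3s$. Also, $f\le0$ at each left endpoint of an $I_a$, and $f\ge3s$ at each right endpoint.

Write $y_t=f^t(g(\theta))$ and $I_{a_t}=[l_t,r_t]$. Call $\theta\in[0,1]$

- *low* if, for some $t$, $y_t<l_t$ and $y_i<r_i$ for all $i<t$;
- *high* if, for some $t$, $y_t>r_t$ and $y_i>l_i$ for all $i<t$.

These sets are open, and comparing their witnesses $t$ shows that they are disjoint. Since $0$ is low and $1$ is high, some $\theta$ is neither.

Suppose its orbit first leaves the prescribed intervals on the left. No earlier $y_i$ equals $r_i$, since that would force an exit on the right at the next step. So $\theta$ is low, a contradiction. An exit on the right is symmetric. Hence $y_t\in I_{a_t}$ for all $t$.

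For computability, being low and being high are semidecidable for rational $\theta$. If the remaining set contains an interval, take a rational in it. Otherwise, maintain a rational interval with one low and one high endpoint. Search its middle third for a rational that is low or high, and replace the endpoint of the same kind. The intervals converge to a computable number, which belongs to neither open set. ∎

**Theorem IV.3 (A timer from approximation).** *Every non-affine $\sigma$ has a timer whose weights and commands are rational except for one number $\theta_\sigma$. This number is computable if $\sigma$ is.*

Apply Theorem IV.2 to the binary sequence with ones at the positions $\lfloor1.1^j\rfloor$. Use thresholds $2$ and $4$, so that all readings are unambiguous. After the start command, send run both while charging and after release.

In mode $-$, ring at the second one read after release. In mode $+$, ring at the fourteenth. As $\ell\to\infty$, the $i$th one at or after position $\ell$ lies between $(1.1^{i-1}-o(1))\ell$ and $(1.1^i+o(1))\ell$. Thus, for large $\ell$,

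$$\ell/20\le\tau_-(\ell)\le\ell/3,\qquad 2\ell\le\tau_+(\ell)\le3\ell.$$

Take $K=20$. Repeatability and boundedness follow from Theorem IV.2. ∎

**Theorem IV.4 (A rational timer).** *Under the slope condition there is a rational timer of depth one.*

Put $u_b=u+b(v-u)$ and

$$G(b,z)=\sigma(u_b+z)-\sigma(u_b)-\sigma(u+z)+\sigma(u).$$

Then $G(0,z)=0$ for every $z$, and $G(1,z)=H(z)$. A sum of such gates, with one command bit each, can apply any one of finitely many maps $z\mapsto wH(z)$, with $w\in\mathbb Q$. It can also produce zero or, using a fixed rational second argument, an arbitrarily small positive constant.

Choose an integer $\kappa\ge1$ with $2C/c\le2^\kappa$. For each integer $a$ there is a rational $w_a$ with

$$2^az\le w_aH(z)\le2^{a+\kappa}z\qquad(0\le z\le r_0).$$

Let $A=2(1+\kappa)$ and $B=4(A+\kappa)$. Choose a rational $\gamma>0$ with $2^{3(B+\kappa)}\gamma\le r_0$, and use thresholds $\gamma$ and $2\gamma$. The start command sets $z$ to a fixed value in $(0,\gamma]$. Charging uses $a=-A-\kappa$, mode $+$ uses $a=1$, and mode $-$ uses $a=B$. The timer rings on the first reading $1$ after release.

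After $\ell$ charging steps,

$$A\ell\le\log_2(\gamma/z)\le(A+\kappa)\ell+O(1).$$

In mode $+$, the value first exceeds $\gamma$ after between $2\ell$ and $(A+\kappa)\ell+O(1)$ steps. In mode $-$, this takes between $A\ell/(B+\kappa)$ and $\ell/4+O(1)$ steps. This crossing time depends only on $\ell$ and the mode.

One step later the value exceeds $2\gamma$, so the ring occurs at one of two consecutive steps. At most two further growth steps follow the crossing. The value therefore never exceeds $r_0$, and all the timer requirements hold for suitable $K$ and $\ell_*$. ∎

## V. Limits of Rational Networks

List the hidden layers of a run in the order in which they are evaluated, continuing from one step to the next. Each preactivation is $\lambda(h)$, where $h$ is the preceding hidden layer and $\lambda$ belongs to a finite list $\Lambda$ of affine forms. The scanned symbol and previous token determine which forms are used. At the very first layer the forms are constants. The scores are affine in the last hidden layer of each step. We write $m$ for the maximum layer width.

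For a sigmoid $\sigma$, a *trap* consists of a finite set $V\subset[-1,1]$ and numbers $\rho>0$, $\Gamma\ge1$ such that:

- $\Gamma$ exceeds the $\ell^1$ norm of the linear part of every form in $\Lambda$ and of every score, and $\Gamma\rho<1/2$;
- for every $\lambda\in\Lambda$ and $v\in V^m$ there is $v'\in V$ with

$$\sigma\big([\lambda(v)-\Gamma\rho,\ \lambda(v)+\Gamma\rho]\big)\subset(v'-\rho,\ v'+\rho). \tag{3}$$

A trap persists under small changes of the weights and uniformly small changes of $\sigma$. By Theorem V.1, a network with a trap is finite-state.

### A. Proof of Theorem D

**Part 1.** Let $\sigma_0$ be a sigmoid and let $V=M^{-1}\mathbb Z\cap[-1,1]$. Between each pair of consecutive values in $V$, choose a point where $\sigma_0$ takes their midpoint. Form a staircase $\sigma$ that climbs between those values on a short closed interval near that point and is constant between these intervals. If the intervals are short and close enough, then $\|\sigma-\sigma_0\|_\infty\le1/M$.

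If none of the finitely many numbers $\lambda(v)$ lies in a climbing interval, then (3) holds for small $\rho$. For a given network, the intervals can be placed to avoid these numbers. So the sigmoids that trap this network form an open dense set.

Now fix an architecture and a bounded box of weights. Each $\lambda(v)$ is the bias of its neuron plus terms not involving that bias. By Fubini's theorem, the measure of the weights for which some $\lambda(v)$ lies in a climbing interval tends to zero with the total length of those intervals. Hence the sigmoids for which the untrapped weights in the box have measure less than $1/j$ are dense. They also form an open set: choose a sufficiently large compact set of trapped weights and use persistence.

Intersect these open dense sets over all networks with weights in $\mathcal W$, all architectures, all integer boxes, and all $j$. The Baire category theorem completes the proof.

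**Part 2.** By concavity, $\omega(r)/r\to\infty$ as $r\to0$. Rescale $\omega$ so that $\omega(r)\ge2r$ on $[0,2]$. Let $\mathcal H$ consist of the increasing piecewise linear homeomorphisms $\psi$ of $[-1,1]$ such that $\psi$ and $\psi^{-1}$ have modulus $\eta\omega$ for some $\eta<1$. It contains the identity.

Enumerate the rational networks. Starting from the identity, use Theorem V.2 to choose $\psi_j\in\mathcal H$ such that $\psi_j\circ\tanh$ traps the $j$th network. Make the successive changes small enough that they converge uniformly and every trap persists in the limit $\psi$. The inequalities

$$|\psi(x)-\psi(y)|\le\omega(|x-y|),\qquad |x-y|\le\omega(|\psi(x)-\psi(y)|)$$

pass to the limit. Thus $\psi\circ\tanh$ is an $\omega$-distortion that traps every rational network. ∎

### B. Proof of Corollary E

Theorem D(2) gives necessity. For sufficiency, suppose $\psi$ and $\psi^{-1}$ are $L$-Lipschitz, and let $\sigma=\psi\circ\tanh$. For small $z>0$,

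$$\frac z{2L}\le\sigma(z)-\sigma(0)\le Lz.$$

For a sufficiently large integer $u$, we have $0\le\sigma(u+z)-\sigma(u)\le z/(4L)$. The slope condition holds with $v=0$, so Theorem C(1) and Fact 2 apply. ∎

### C. Proof of Theorem C(2)

Enumerate the rational networks as $N_1,N_2,\dots$. Define

$$F_j=\{0\}\cup\big\{2^{-s}q:\ s\in\mathbb N,\ q\in2^{-j-1}\mathbb Z\cap[\tfrac12,1]\big\}.$$

Let $Z_j$ be the set of numbers $2^s\lambda(v)\in[\frac12,1]$, where $s\in\mathbb N$, $\lambda$ is a form of $N_j$, and $v\in F_j^m$.

The set $Z_j$ is nowhere dense. To see this, let $D$ be a common denominator of the forms. There is an $r$ such that each element of $DZ_j$ is a sum of at most $r$ terms $\pm2^a$, with $a\in\mathbb Z$. In a shortest such representation the exponents are distinct. If the largest is $a$, the sum has absolute value at least $2^{a-r+1}$. The exponents are therefore bounded above by some $a_*$. So $DZ_j$ lies in the $r$-fold sum of the countable compact set $\{0\}\cup\{\pm2^a:a\le a_*\}$. That sum is countable and compact, hence nowhere dense.

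We construct $\sigma$ on $[\frac12,1]$ as a Cantor staircase. Begin with one climbing interval, on which $\sigma$ rises from $\frac12$ to $1$. At stage $j$, replace each climbing interval by two disjoint closed subintervals avoiding $Z_j$. Give each half of the rise, and fix $\sigma$ to be locally constant on the remainder. The limit is continuous and nondecreasing, and $\sigma(Z_j)\subset2^{-j-1}\mathbb Z$.

Extend it by $\sigma(z/2)=\sigma(z)/2$ for $0<z\le1$, by $0$ on $(-\infty,0]$, and by $1$ on $[1,\infty)$. Then $z/2\le\sigma(z)\le2z$ on $[0,1]$. The slope condition holds with $v=0$ and $u=-2$.

By induction, every hidden value of $N_j$ lies in $F_j$. If one layer has values in $2^{-a}\mathbb Z$, every positive preactivation in the next is at least $2^{-a}/D$. The next layer therefore has values in $2^{-a-b}\mathbb Z$, where $b=\lceil\log_2D\rceil+j+1$. Since $F_j\cap2^{-a}\mathbb Z$ has $O(a+1)$ elements, only $O(T^m)$ pairs $(z_t,o_t)$ occur within $T$ steps, over all inputs.

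Suppose $N_j$ stops exactly on the words $w\#w$, and does so within $T$ steps when $|w|=n$. For each such $w$, choose a run. Its head must reach $\#$, since otherwise it would also stop on a nonmember. Record $(z_t,o_t)$ when the head moves onto $\#$.

If $w\ne w'$ gave the same pair, splicing their runs would give a stopping run on $w\#w'$. Hence $2^n=O(T^m)$. ∎

### D. Theorems

**Theorem V.1 (Traps).** *A network with a trap is finite-state.*

Define a shadow network with hidden values in $V$. Where the network would evaluate $\sigma(\lambda(v))$, the shadow uses a fixed choice of $v'$ from (3). It emits a token with maximal shadow score. This is a deterministic finite transducer.

Feed the shadow's tokens to the original network. By induction using (3), every true hidden value is within $\rho$ of its shadow. Corresponding scores then differ by less than $1/2$. Each shadow token is thus within $1$ of the true maximum, so the shadow produces a permitted run. ∎

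**Theorem V.2 (Adding a trap).** *Let $\psi\in\mathcal H$ and let $N$ be a rational network. There are $\psi'\in\mathcal H$ arbitrarily close to $\psi$ for which $\psi'\circ\tanh$ traps $N$.*

Suppose $\psi$ and $\psi^{-1}$ are $L$-Lipschitz and have modulus $\eta\omega$, with $\eta<1$. Let $D\ge2L$ be a common denominator of the forms in $\Lambda$. Let $R$ bound their absolute values on $[-1,1]^m$, and choose $\Gamma$ as in the definition of a trap. For a large integer $M$, set

$$V=M^{-1}\mathbb Z\cap[-1,1],\qquad \rho=\frac1{4\Gamma DM}.$$

Every $\lambda(v)$ lies in the grid $(DM)^{-1}\mathbb Z\cap[-R,R]$. For each grid point $p$, let $Y_p$ be the image of $[p-\Gamma\rho,p+\Gamma\rho]$ under $\psi\circ\tanh$. Each $Y_p$ has length at most $1/(4M)$. Consecutive ones are separated by at least $c/M$, for some $0<c\le1/3$ independent of $M$.

Every cell $[i/M,(i+1)/M]$ contains an open interval of length $c/M$ that meets no $Y_p$. Indeed, either the first third of the cell meets none, or some $Y_p$ ends in its first two thirds and is followed by such an interval. Let $[a_i,b_i]$ be the middle third of that free interval.

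Define an increasing homeomorphism $\chi$ by fixing $V$, setting

$$\chi(a_i)=\frac iM+\frac\rho2,\qquad \chi(b_i)=\frac{i+1}M-\frac\rho2,$$

and interpolating linearly. Each $Y_p$ is connected and avoids all the $[a_i,b_i]$. So $\chi(Y_p)$ lies within $\rho/2$ of a single point of $V$, and $\psi'=\chi\circ\psi$ gives a trap.

Every linear piece of $\chi$, and its image, has length between a fixed positive multiple of $1/M$ and $1/M$. Thus $\chi$ and $\chi^{-1}$ are $L'$-Lipschitz, with $L'$ independent of $M$. Both are within $1/M$ of the identity.

Choose $r_1>0$ such that $LL'r\le\eta\omega(r)$ for $r\le r_1$. At those distances, $\psi'$ and its inverse have modulus $\eta\omega$. At distances $r\ge r_1$, their increments are at most $\eta\omega(r)+2L/M$. This is at most $\frac{1+\eta}2\omega(r)$ for large $M$. Hence $\psi'\in\mathcal H$, and $\|\psi'-\psi\|_\infty\le1/M$. ∎

## VI. Proof Explanation

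### A. Where the Memory Is Stored

Approximation gives no accuracy at fine scales, but two exact properties remain. Subtracting two identical subnetworks gives exactly zero, so a register can be reset. Identical registers given identical commands behave identically, so a delay between them is preserved. The simulation stores each counter in such a delay. The unknown duration of a round is shared by all lanes and cancels in (1).

### B. Why a Real Constant Is Needed

The delays can grow only if the timers can wait arbitrarily long. Continuity guarantees a starting value that does this, but that value may belong to a very thin set. Theorem D shows that an activation can keep all rational networks away from such behavior. For a generic sigmoid, adjoining the single number $\theta_\sigma$ to $\mathbb Q$ therefore takes the model from finite automata to Turing machines.

### C. Assumptions & Limitations

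As in [1] and [2], states are computed exactly and time is unlimited. Theorem A uses unary inputs and a stored table. Theorems B and C(1) handle arbitrary words without a table, but they use token feedback and let the network decide when to read the next symbol. The lower bound in Theorem C(2) is proved only for rational weights.

The existence of a counterexample does not depend on our decoder's tolerance. Take the staircase of Section V-C on $[\frac12,1]$ and extend it by constants on both sides. All hidden values of $N_j$ then lie in the finite set $2^{-j-1}\mathbb Z\cap[\frac12,1]$. So exact greedy decoding is finite-state as well.

Our negative results concern layered feedforward maps placed in a loop. Residual connections and attention provide further exact operations, so these results are not lower bounds for full transformers. They show that approximation and recursion alone do not establish Turing completeness with rational weights.

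## VII. Discussion

### A. Other Universal Approximators

The constructions for Theorems A and B use only density, placement side by side, and affine wiring. They therefore apply to any dense family of continuous maps closed under those operations. Examples include polynomial maps and affine combinations of radial basis or spline units with affine inputs. Only finitely many approximations, each at a fixed accuracy, are needed for a network that works on all inputs.

### B. The Activation Determines the Machine

With rational weights, universal approximators fall into at least three computational regimes.

| Activation | Power of rational networks |
|---|---|
| Generic sigmoid | Finite-state (Theorem D) |
| Self-similar staircase of Section V-C | Turing complete, with unavoidable exponential slowdown (Theorem C) |
| Saturated linear | Turing complete, with polynomial slowdown [2] |

Two questions remain open here. We do not know whether rational weights suffice for every non-affine Lipschitz activation. We also do not know whether some universal approximator forces exponential slowdown when arbitrary real weights are allowed.

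## VIII. Conclusion

For networks with a continuous activation, the equivalence that Roberts asked about holds with one real constant and fails generically with rational weights. Under token feedback, a single constant supports the simulation of every machine. Among distortions of tanh, that constant can always be removed exactly when the permitted modulus is Lipschitz.
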